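# A Short Proof of the Gaussian Approximation for Generalized Pickands Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segers proved an almost sure Gaussian approximation for a version of the generalized Pickands estimators of the extreme value index. It assumes second-order regular variation of the tail quantile density and a matching growth condition on the number $k$ of order statistics. It is uniform over weight measures with a bounded absolute moment of order $-1/2-\varepsilon$, and over spacing parameters $c$ that may approach $1$ at a restricted polynomial rate. We give a short proof of the full theorem. Each spacing is factored exactly into a generalized Pareto spacing and an average of a slowly varying function, and each factor is handled by one estimate. The Skorokhod embedding suffices as a coupling. With the Komlós–Major–Tusnády coupling instead, the same proof relaxes the restriction on $c$ to $k^{\varepsilon/2}(1-c)\to\infty$.

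*AMS Subject Classification:* primary 62G32; secondary 60F15, 62G20

*Keywords:* Pickands estimator; Extreme value index; Log-spacings; Second-order regular variation; Strong approximation

## 1 Introduction

The generalized Pickands estimators of Segers (2002) recover the extreme value index $\gamma$ of a distribution function (d.f.) $F$ from weighted sums of log-spacings of upper order statistics. Their distribution theory rests on one result, Theorem 3.6 of that paper, whose proof fills an appendix of some seven pages. The present paper derives that theorem, with no additional assumption, from an exact identity and two short estimates.

Write $X_{1,n}\le\cdots\le X_{n,n}$ for an ordered independent sample from $F$. The estimator of Pickands (1975) compares the logarithms of two spacings between these order statistics, and its asymptotic normality is due to Dekkers and de Haan (1989). Drees (1995) reduced the variance by mixing Pickands estimators, and Yun (2002) let the ratios of the ranks vary. Segers (2002) covered both proposals by integrating
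$$\log(X_{n-\lfloor cj\rfloor,n}-X_{n-j,n}),\qquad j=\lceil tk\rceil,$$
over $0<t\le1$ against a signed measure $\lambda$. Li and Polak (2024) carried this construction over to averages of order statistics, with the same restriction on $c$ in their limit theorem.

For $\gamma>-1/2$, the smallest variance in the family is reached only as $c\uparrow1$, and the best $\lambda$ depends on $\gamma$. The approximation therefore has to be uniform in both $c$ and $\lambda$, and this is the source of the difficulty. Weighted approximations of the tail quantile process, as in Drees (1998), describe each end of a spacing separately, and an error that is merely $o(1)$ need not survive division by $1-c$. Moreover, the shortest spacings are not close to their deterministic counterparts, so their logarithms cannot simply be linearized.

Segers (2002) splits the log-spacing into four terms. The hardest is split again into four suprema, by means of a cut-off that grows with $n$, and the limits are reassembled through a functional equation. We keep the spacing in one piece, as the integral of the tail quantile density. It is then a generalized Pareto spacing times an average of a slowly varying function. The average yields the bias, and averaging loses nothing as $c\uparrow1$. The generalized Pareto spacing yields the Gaussian term. It involves neither $n$ nor any feature of $F$ other than $\gamma$, and one inequality for the logarithm, valid on all of $(0,\infty)$, treats short and long spacings together.

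Several ingredients come from Segers (2002): the coupling of exponential sums to a Wiener process, the integral representation (used there in Lemma B.5), the removal of $n$ by scaling (used for one term in Proposition B.6), and a Borel–Cantelli bound on small exponential variables (Proposition B.7). None of the lemmas or propositions of that paper is assumed. Our doubling argument is the usual route to Potter-type bounds (Bingham et al., 1987), and inequalities like (A.11) are familiar from comparisons of the Kullback–Leibler divergence with quadratic divergences.

Section 2 recalls the estimators, and Section 3 states the assumptions and the theorem. The proof is given in Appendix A.

## 2 Definition of the Estimators

Let $\Lambda$ be the set of finite signed Borel measures $\lambda$ on $(0,1]$ with
$$\lambda(0,1]=0,\qquad \int\log(1/t)\,|\lambda|(dt)<\infty,\qquad \int\log(1/t)\,\lambda(dt)=1. \tag{2.1}$$
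Integrals against $\lambda$ extend over $(0,1]$, and the logarithm of a vanishing spacing is read as $0$.

**Definition 2.1** *Given $1\le k\le n-1$, $0<c<1$ and $\lambda\in\Lambda$, put*
$$\widehat\gamma_{n,k}(c,\lambda)=\int\log\big(X_{n-\lfloor c\lceil tk\rceil\rfloor,n}-X_{n-\lceil tk\rceil,n}\big)\,\lambda(dt).$$

The theorem concerns a version of this estimator built from exponential variables. Let $U(x)=\inf\{y:F(y)\ge1-1/x\}$ for $x>1$, and $U(x)=0$ for $0<x\le1$, be the tail quantile function. Let
$$S_i=\xi_1+\cdots+\xi_i,\qquad i\ge1, \tag{2.2}$$
where the $\xi_i$ are independent standard exponential variables. Define
$$\widetilde\gamma_{n,k}(c,\lambda)=\int\log\big\{U(n/S_{\lfloor c\lceil tk\rceil\rfloor+1})-U(n/S_{\lceil tk\rceil+1})\big\}\,\lambda(dt).$$
The two versions are linked by Theorem 5.4.3 of Reiss (1989): the variational distance between the laws of $(X_{n-j,n})_{j=0}^k$ and $(U(n/S_{j+1}))_{j=0}^k$ is $O(k/n)$.

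## 3 Large Sample Behavior

### 3.1 Second-Order Assumptions

For $y>0$, put
$$h_\gamma(y)=\int_1^yv^{\gamma-1}\,dv,\qquad H_{\gamma,\rho}(y)=\int_1^yv^{\gamma-1}h_\rho(v)\,dv.$$
Let $\mathcal R_\rho$ denote the positive measurable functions that are regularly varying at infinity with index $\rho$. The following are Conditions 3.2 and 3.5 of Segers (2002).

**Condition 3.1** *On some half-line $[x_0,\infty)$, the function $U$ is absolutely continuous with a positive density $u$. The function $a(x)=xu(x)$ satisfies*
$$\lim_{x\to\infty}\frac{\log a(xy)-\log a(x)-\gamma\log y}{A(x)}=d\,h_\rho(y),\qquad y>0, \tag{3.1}$$
*for some $\gamma,d\in\mathbb R$, some $\rho\le0$, and some $A\in\mathcal R_\rho$ that vanishes at infinity.*

**Condition 3.2** *The integers $1\le k_n\le n-1$ satisfy $k_n\to\infty$ and $k_n/n\to0$. The sequence $k_n^{1/2}A(n/k_n)$ is bounded, and $d\,k_n^{1/2}A(n/k_n)$ has a limit $r$.*

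The convergence in (3.1) is automatically uniform for $y$ in compact subsets of $(0,\infty)$. This is the uniform convergence theorem of de Haan's theory (Bingham et al., 1987, Section 3.1).

### 3.2 Gaussian Approximation

Write $\Delta_cf(t)=f(ct)-f(t)$, and let "wp1" stand for "with probability 1". If $W$ is a standard Wiener process, then so is $W_n(t)=-k_n^{-1/2}W(k_nt)$. Put
$$Z_n(c,\gamma,\lambda)=\int\frac{t^\gamma\Delta_c\{t^{-\gamma-1}W_n(t)\}}{h_\gamma(1/c)}\,\lambda(dt),\qquad
B(c,\gamma,\rho,\lambda)=\int\frac{t^\gamma\Delta_cH_{\gamma,\rho}(1/t)}{h_\gamma(1/c)}\,\lambda(dt).$$

**Theorem 3.3** *Assume Conditions 3.1 and 3.2. Let $0<\varepsilon<1/2$, and let $\Lambda'\subset\Lambda$ satisfy $\sup_{\lambda\in\Lambda'}\int t^{-1/2-\varepsilon}|\lambda|(dt)<\infty$. Let $0<c_0\le c_n<1$, and suppose that*
$$k_n^\eta(1-c_n)\to\infty\quad\text{for some }0<\eta<\varepsilon/(2+4\varepsilon). \tag{3.2}$$
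*Then variables $S_i$ as in (2.2) and a standard Wiener process $W$ can be defined on one probability space so that, wp1,*
$$\sup_{c_0\le c\le c_n,\ \lambda\in\Lambda'}\Big|k_n^{1/2}\{\widetilde\gamma_{n,k_n}(c,\lambda)-\gamma\}-Z_n(c,\gamma,\lambda)-rB(c,\gamma,\rho,\lambda)\Big|\to0.$$
*The conclusion remains true if (3.2) is weakened to*
$$k_n^{\varepsilon/2}(1-c_n)\to\infty. \tag{3.3}$$

Under (3.2), this is Theorem 3.6 of Segers (2002). To return to the estimator itself, take $c_0=c_n=c$ and $\Lambda'=\{\lambda\}$, and apply the bound of Reiss. Since $Z_n(c,\gamma,\lambda)$ is centered normal with a variance $v(c,\gamma,\lambda)$ that does not depend on $n$, we recover Corollary 3.7 of the same paper.

**Corollary 3.4** *Assume Conditions 3.1 and 3.2. Let $0<c<1$, and let $\lambda\in\Lambda$ satisfy $\int t^{-1/2-\varepsilon}|\lambda|(dt)<\infty$ for some $\varepsilon>0$. Then $k_n^{1/2}\{\widehat\gamma_{n,k_n}(c,\lambda)-\gamma\}$ converges in distribution to $N\big(rB(c,\gamma,\rho,\lambda),v(c,\gamma,\lambda)\big)$.*

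## A Proof of Theorem 3.3

We abbreviate $k=k_n$. For $x>0$ and $c_0\le c<1$, let
$$j=\lceil x\rceil,\qquad \sigma=S_{\lfloor cj\rfloor+1},\qquad \tau=S_{j+1}.$$
Whenever $t\in(0,1]$ appears, it is understood that $x=tk$. Define
$$f_n(t,c)=k^{1/2}\log\frac{t^\gamma\{U(n/\sigma)-U(n/\tau)\}}{a(n/k)\,h_\gamma(1/c)},\qquad
g_n(t,c)=\frac{t^\gamma\Delta_c\{t^{-\gamma-1}W_n(t)+rH_{\gamma,\rho}(1/t)\}}{h_\gamma(1/c)}.$$
Theorem 3.3 will follow by integration from the next statement, which corresponds to the weighted approximation reached at the end of Appendix B of Segers (2002).

**Theorem A.1** *Assume Conditions 3.1 and 3.2, and let $0<\delta<1/2$. Let the sums (2.2) and a standard Wiener process $W$ be coupled so that, wp1,*
$$S_i-i-W(i)=O(i^{1/2-\delta}),\qquad i\to\infty. \tag{A.1}$$
*If $0<c_0\le c_n<1$ and $k^\delta(1-c_n)^2\to\infty$, then wp1*
$$\sup_{0<t\le1,\ c_0\le c\le c_n}t^{1/2+\delta}\,|f_n(t,c)-g_n(t,c)|\to0.$$

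We argue along a single sample path. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ involve constants that may depend on the path and on the fixed data, including $c_0$ and $\delta$, but not on $n$, $c$ or any other running variable. Wp1, the path satisfies (A.1) and the following three standard properties.

(a) $S_i/i\to1$. Hence $S_i\asymp i$ and $\max_{i\le k+1}|S_i-i|=o(k)$.

(b) $|W(y)|\lesssim y^{1/2-\delta}$ for $0<y\le1$, and $|W(y)|\lesssim\{y\log(1+y)\}^{1/2}$ for $y\ge c_0$.

(c) $|\log\xi_i|\lesssim\log(1+i)$, and $|W(y)-W(i)|\lesssim\log(1+i)$ for $y\ge0$ with $|y-i|\le2$.

These are the strong law of large numbers, the law of the iterated logarithm at $0$ and at $\infty$, and the Borel–Cantelli lemma applied to exponential and Gaussian tail bounds. We also use that, for all $x>0$,
$$0<(\lfloor cj\rfloor+1)-cx<2,\qquad 0<(j+1)-x<2,\qquad \tau-\sigma\ge\xi_{j+1}. \tag{A.2}$$

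The argument starts from a factorization of the spacing. For $y,z>0$, put
$$I(y,z)=\int_y^zs^{-\gamma-1}\,ds,\qquad\text{and for }y<z,\qquad M_{y,z}\psi=\frac1{I(y,z)}\int_y^z\psi(s)\,s^{-\gamma-1}\,ds.$$
Thus $M_{y,z}\psi$ is a weighted average of $\psi$ over $[y,z]$, and
$$I(cx,x)=x^{-\gamma}h_\gamma(1/c)\asymp(1-c)\,x^{-\gamma}. \tag{A.3}$$
Take $n$ so large that $S_{k+1}\le2k$ and $n/(2k)\ge x_0$. With $\ell(z)=z^{-\gamma}a(z)$, let
$$q_n(s)=k^{1/2}\log\frac{\ell(n/(ks))}{\ell(n/k)},\qquad0<s\le2.$$
Absolute continuity of $U$ gives
$$U(n/\sigma)-U(n/\tau)=\int_{\sigma/k}^{\tau/k}a\Big(\frac n{ks}\Big)\frac{ds}s
=a(n/k)\,k^\gamma I(\sigma,\tau)\,M_{\sigma/k,\tau/k}\,e^{q_n/\sqrt k}.$$
By (A.3), therefore,
$$f_n(t,c)=k^{1/2}\log Q(tk,c)+\beta_n(t,c), \tag{A.4}$$
where
$$Q(x,c)=\frac{I(\sigma,\tau)}{I(cx,x)},\qquad \beta_n(t,c)=k^{1/2}\log M_{\sigma/k,\tau/k}\,e^{q_n/\sqrt k}.$$

The function $g_n$ splits in the same way. Put $\varphi(s)=h_\rho(1/s)$. The substitution $v=1/s$ shows that $\Delta_cH_{\gamma,\rho}(1/t)=\int_{ct}^t\varphi(s)s^{-\gamma-1}ds$. Using (A.3) and the definition of $W_n$, we get
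$$g_n(t,c)=k^{1/2}w(tk,c)+rM_{ct,t}\,\varphi, \tag{A.5}$$
where
$$w(x,c)=\frac{x^{-\gamma-1}W(x)-(cx)^{-\gamma-1}W(cx)}{I(cx,x)}.$$
The two propositions below compare (A.4) and (A.5) term by term. Neither requires any restriction on how close $c$ is to $1$.

**Proposition A.2 (Bias)** *As $n\to\infty$,*
$$\sup_{0<t\le1,\ c_0\le c<1}t^{1/2+\delta}\,|\beta_n(t,c)-rM_{ct,t}\,\varphi|\to0.$$

*Proof.* By the local uniformity in (3.1) and by Condition 3.2,
$$q_n\to r\varphi\quad\text{uniformly on compact subsets of }(0,2]. \tag{A.6}$$
For all large $z$, we also have $|\log\ell(zy)-\log\ell(z)|\lesssim A(z)$ for $1/2\le y\le2$, and $A(2z)\le2^{1/2}A(z)$. Given $0<s\le2$, write $1/s=2^my$ with an integer $m\ge0$ and $1/2\le y\le2$. Telescoping gives, for large $n$,
$$|q_n(s)|\lesssim k^{1/2}\sum_{i=0}^mA(2^in/k)\lesssim2^{m/2}\lesssim s^{-1/2}. \tag{A.7}$$

The number $\beta_n(t,c)$ lies between the infimum and the supremum of $q_n$ on $[\sigma/k,\tau/k]$, and $\sigma/k\gtrsim t$ by (a) and (A.2). Hence $|\beta_n(t,c)|\lesssim t^{-1/2}$. Since $\rho\le0$, also $0\le M_{ct,t}\varphi\le\log\{1/(c_0t)\}\lesssim t^{-1/2}$. So for any $t_0\in(0,1)$, the supremum over $t\le t_0$ is $O(t_0^\delta)$. It remains to prove uniform convergence on $t\ge t_0$ for fixed $t_0$.

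By (a) and (A.2), $\sigma/k-ct\to0$ and $\tau/k-t\to0$ uniformly. For $t\ge t_0$ and large $n$, all four points thus lie in $J=[c_0t_0/2,2]$. On $J$ the functions $q_n$ are uniformly bounded, so expanding the exponential and the logarithm, and then using (A.6), we find
$$\beta_n(t,c)=M_{\sigma/k,\tau/k}\,q_n+O(k^{-1/2})=rM_{\sigma/k,\tau/k}\,\varphi+o(1)=rM_{ct,t}\,\varphi+o(1)$$
uniformly. The last step holds because $(y,z)\mapsto M_{y,z}\varphi$, given the value $\varphi(y)$ at $y=z$, is continuous and hence uniformly continuous on $\{(y,z)\in J^2:y\le z\}$. $\square$

**Proposition A.3 (Fluctuation)** *For all $x>0$ and $c_0\le c<1$,*
$$|\log Q(x,c)-w(x,c)|\lesssim(1-c)^{-2}x^{-1/2-\delta}.$$

*Proof.* If $x\le1$, then $\sigma=S_1$ and $\tau=S_2$. By (A.3) and (b),
$$|\log Q|\lesssim1+|\log x|+|\log(1-c)|,\qquad|w|\lesssim(1-c)^{-1}x^{-1/2-\delta},$$
and the claim follows.

Let $x>1$, and put $L=\log(1+x)$. Let $(y,z)$ be either of the pairs $(cx,\sigma)$ and $(x,\tau)$. By (a) and (A.2), $y\asymp z\asymp x$. By (A.1), (A.2) and (c),
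$$z-y=W(y)+O(x^{1/2-\delta}),$$
so that $(z-y)^2\lesssim xL$ by (b). Taylor's formula then gives
$$I(y,z)=y^{-\gamma-1}(z-y)+O(x^{-\gamma-1}L)=y^{-\gamma-1}W(y)+O(x^{-\gamma-1/2-\delta}).$$
Insert this into $I(\sigma,\tau)=I(cx,x)+I(x,\tau)-I(cx,\sigma)$ and divide by (A.3). We obtain
$$|Q-1-w|\lesssim(1-c)^{-1}x^{-1/2-\delta}, \tag{A.8}$$
and therefore, by (b),
$$(Q-1)^2\lesssim(1-c)^{-2}L/x. \tag{A.9}$$
Moreover, $I(\sigma,\tau)\gtrsim x^{-\gamma-1}\xi_{j+1}$ by (A.2), so $Q\gtrsim\xi_{j+1}/x$. With $\log^+=\max(\log,0)$, property (c) yields
$$\log^+(1/Q)\lesssim L. \tag{A.10}$$

Now every positive number $Q$ satisfies
$$0\le Q-1-\log Q\le4(Q-1)^2\{1+\log^+(1/Q)\}. \tag{A.11}$$
For $Q\ge1/2$ this follows from Taylor's formula. For $Q<1/2$, the middle expression is at most $\log(1/Q)$, while $4(Q-1)^2\ge1$. Combining (A.8)–(A.11), we arrive at
$$|\log Q-w|\lesssim(1-c)^{-1}x^{-1/2-\delta}+(1-c)^{-2}L^2/x.$$
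This suffices, since $\delta<1/2$. $\square$

*Proof of Theorem A.1.* Proposition A.3 with $x=tk$ gives, for $0<t\le1$ and $c_0\le c\le c_n$,
$$t^{1/2+\delta}k^{1/2}\,|\log Q(tk,c)-w(tk,c)|\lesssim k^{-\delta}(1-c_n)^{-2}\to0.$$
Subtract (A.5) from (A.4) and apply Proposition A.2 to the remaining terms. $\square$

*Proof of Theorem 3.3.* Under (3.2), take $\delta=2\eta$. Then $k^\delta(1-c_n)^2\to\infty$, and
$$\delta<\varepsilon/(1+2\varepsilon)<\min(\varepsilon,1/4).$$
By the Skorokhod embedding, partial sums of independent, identically distributed variables with mean $0$, variance $1$ and a finite fourth moment can be coupled to a standard Wiener process with almost sure error $O\big(i^{1/4}(\log i)^{1/2}(\log\log i)^{1/4}\big)$ at time $i$ (Strassen, 1967). Applied to $\xi_i-1$, this gives (A.1), because $\delta<1/4$.

Under (3.3), take $\delta=\varepsilon$, so that again $k^\delta(1-c_n)^2\to\infty$. When the summands have a finite moment generating function near $0$, the coupling error can be made $O(\log i)$ (Komlós et al., 1975, 1976), and (A.1) holds once more.

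In both cases Theorem A.1 applies with some $\delta\le\varepsilon$. By (2.1) and the definitions of $Z_n$ and $B$,
$$\int f_n(t,c)\,\lambda(dt)=k^{1/2}\{\widetilde\gamma_{n,k}(c,\lambda)-\gamma\},\qquad
\int g_n(t,c)\,\lambda(dt)=Z_n(c,\gamma,\lambda)+rB(c,\gamma,\rho,\lambda).$$
The integrals converge for $\lambda\in\Lambda'$, since for fixed $n$ and $c$ the integrands are $O(t^{-1/2-\delta})$. The supremum in Theorem 3.3 is thus at most
$$\sup_{\lambda\in\Lambda'}\int t^{-1/2-\varepsilon}|\lambda|(dt)\ \cdot\sup_{0<t\le1,\ c_0\le c\le c_n}t^{1/2+\delta}\,|f_n(t,c)-g_n(t,c)|,$$
which tends to $0$ wp1. $\square$
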